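# Reversible damage chains for completely monotone shock models: the sharp intensity factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Poisson shock model can have a completely monotone survival function although its number of shocks to failure is not a mixture of geometric variables. The usual structural reason for complete monotonicity is reversibility, so we ask whether this number is the equilibrium working time of a reversible Markov chain of damage states. It need not be. We prove that it always becomes one when harmless shocks are added to multiply the intensity by 3/2, and that no smaller factor works for all such models. General state spaces are allowed, and the chain is finite when the mixing distribution has finite support. For mixing distributions with at most three atoms we give an exact criterion for reversibility, and six states then suffice. For five atoms the reversible laws do not form a semialgebraic set, and no fixed number of states suffices.

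## 1. The Problem

Suppose shocks arrive in a Poisson process of intensity $\lambda$, and a device fails at the $J$-th shock. Roychoudhury and Bhattacharjee [12] showed that its lifetime has a *strongly decreasing failure rate* (SDFR), meaning a completely monotone survival function, exactly when the probability generating function (p.g.f.) of $J$ has the form

$$
Ez^J=\int_0^\infty \frac{yz}{1-z+yz}\,Q(dy) \tag{1.1}
$$

for a probability measure $Q$. They proved that $Q$ is carried by $(0,2)$, and that it can have mass in $(1,2)$. In that case $J$ is not a mixture of geometric variables. What mechanism produces such a $J$?

There is a natural candidate. If the state of a repairable device follows a reversible Markov chain in continuous time, its working periods in equilibrium are SDFR (Keilson [9]). If that chain moves only at shocks, its one-step kernel can have negative eigenvalues, and these account for mass of $Q$ in $(1,2)$. Our question is whether every p.g.f. (1.1) arises in this way, and if not, how far it is from doing so.

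The model supplies a scale for the second question. Adding harmless shocks raises $\lambda$ and changes $J$, but leaves the lifetime unchanged. By [12], doubling $\lambda$ always makes $J$ a geometric mixture, and hence reversible. We show that **the best universal factor for reversibility is 3/2** (Theorems 2.1 and 2.3), whereas geometric mixtures and birth and death chains failing from an end state both need the factor 2. We decide reversibility exactly when $Q$ has at most three atoms (Theorem 2.2). With five atoms, no finite combination of polynomial inequalities decides it (Theorem 2.4). We do not settle the case of four atoms.

In matrix terms, the problem is to recognize the sequences $m_k=\langle f,A^kf\rangle$, where $A$ is symmetric and $A$, $f$ have non-negative entries. The spectral condition on such sequences goes back to Kendall [10], and the birth and death case to Karlin and McGregor [8]. Further necessary conditions come from inequalities for walks in graphs. Sağlam [13] proved that $(m_k/m_0)^{1/k}$ is non-decreasing along odd $k$, which already excludes some members of (1.1). Blekherman and Raymond [2] described all pure binomial inequalities between walk counts. These results do not give a realization of a prescribed law.

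Two recent papers treat related questions. Ding, Hu, Liu and Zhou [4] compare the eigenvalues at the two ends of the spectrum of such an $A$; our constraints concern the spectral weights of one vector. Aznagulov [1] finds unbounded state requirements for reversible chains in a different problem, with two prescribed relaxation modes in continuous time.

## 2. Motivation and main results

The survival function of the shock model of Esary, Marshall and Proschan [5] is

$$
\bar S(t)=\sum_{k=0}^\infty P(J>k)\,e^{-\lambda t}\frac{(\lambda t)^k}{k!}.
$$

By Theorems 2.3 and 2.4 of [12], if $\bar S(t)=Ee^{-\Theta t}$ with $\Theta>0$, then (1.1) holds with $Q$ the law of $\Theta/\lambda$, and $Q[2,\infty)=0$. We therefore take $\Theta$ to be bounded, and write $\theta^*$ for the largest point of its support.

Let $\mu=\mu_\lambda$ be the image of $y\,Q(dy)$ under $v=1-y$. Expanding (1.1) gives

$$
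P(J=k+1)=m_k:=\int v^k\mu(dv),\qquad \int\frac{\mu(dv)}{1-v}=1. \tag{2.1}
$$

Conversely, if $\mu$ is carried by $(-1,1)$, then $\sum_{k<n}m_k=1-\int(1-y)^nQ(dy)\to1$. In that case (1.1) is a p.g.f. as soon as all $m_k\ge0$.

For a fixed $S$, call $\lambda$ *admissible* if (1.1) is a p.g.f. If $\lambda'>\lambda$ and $p=\lambda/\lambda'$, then

$$
m_k(\lambda')=p\sum_{j=0}^k\binom kj p^j(1-p)^{k-j}m_j(\lambda). \tag{2.2}
$$

Thus an intensity larger than an admissible one is admissible, and all its $m_k$ are strictly positive.

**Definition 2.1.** (i) A *reversible damage chain* is a sub-Markov kernel $K$ on a measurable space of working states, together with a $\sigma$-finite measure $\pi$, such that $\pi(dx)K(x,dy)$ is symmetric and $q=1-K1$ satisfies $\int q\,d\pi=1$. It starts with law $q\,d\pi$ and takes one step at each shock. A shock received in state $x$ is fatal with probability $q(x)$.

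(ii) $J$ is *reversible* if it is distributed as the index of the fatal shock in such a chain.

(iii) For a fixed $S$, let $\lambda_0$ be the infimum of the admissible intensities, and $\lambda_R$ the infimum of those at which $J$ is reversible.

The initial law in (i) is dictated by detailed balance. In equilibrium, the flow of repairs into $dx$ equals the flow $q(x)\pi(dx)$ of failures out of it.

**Definition 2.2.** A finite, compactly supported measure $\mu$ on $\mathbb R$ is *realizable* if

$$
\int v^k\mu(dv)=\langle f,A^kf\rangle,\qquad k\ge0,
$$

where $0\le f\in L^2(\sigma)$ for a $\sigma$-finite measure $\sigma$, and $A$ is a non-negative kernel, bounded on $L^2(\sigma)$, with $\sigma(dx)A(x,dy)$ symmetric. It is *finitely realizable* if the underlying space can be taken finite.

Realizability is preserved by finite sums, positive multiples and positive dilations. Every such measure on $[0,\infty)$ is realizable, with $\sigma=\mu$, $A(v,\cdot)=v\delta_v$ and $f=1$.

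In any realization, $\mu$ is the spectral measure of $f$. If $\mu$ has finite support, $f$ is therefore a sum of orthogonal eigenfunctions whose squared norms are the masses of $\mu$. Writing $x_+$ and $x_-$ for the positive and negative parts of a function $x$, we shall often use

$$
Ax_\pm\ge(Ax)_\pm,\qquad A|x|\ge|Ax|. \tag{2.3}
$$

**Lemma 2.1.** *Let $\mu$ be carried by $(-1,1)$, with $\int(1-v)^{-1}\mu(dv)=1$. Then (2.1) defines a reversible $J$ iff $\mu$ is realizable. Neither direction increases the number of states.*

*Proof.* A reversible damage chain has $P(J=k+1)=\langle q,K^kq\rangle_\pi$. Here $q\in L^2(\pi)$ because $q\le1$, and $K$ is a contraction on $L^2(\pi)$. So $\mu$ is realizable.

For the converse we use Doob's transform with $h=\sum_{k\ge0}A^kf$. Since $\langle A^jf,h\rangle=\sum_k m_{j+k}\le1$ for every $j$, the function $h$ is finite almost everywhere. On $\{0<h<\infty\}$ put

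$$
K(x,dy)=A(x,dy)\,h(y)/h(x),\qquad \pi=h^2\sigma .
$$

From $h=f+Ah$ we get $q=f/h$, and then $K^kq=A^kf/h$. Hence $\int q\,d\pi=\langle f,h\rangle=1$ and $\langle q,K^kq\rangle_\pi=m_k$. □

The next lemma uses the standard decomposition of a centered measure into two-point measures.

**Lemma 2.2.** *Let $r\ge0$, and let $\mu$ be a finite, compactly supported measure carried by $[-r,0]\cup[r,\infty)$, with $\int v\,d\mu\ge0$. Then $\mu$ is realizable. If its support is finite, it suffices to use two states for each pair of atoms of opposite signs and one for each non-negative atom.*

*Proof.* Let $M_\pm=\int v_\pm\,d\mu$, so that $M_-\le M_+$. We may assume $M_->0$. For $0<a\le b$, the non-negative matrix

$$
\begin{pmatrix}0&\sqrt{ab}\\ \sqrt{ab}&b-a\end{pmatrix}
$$

and the vector $(1,0)$ realize $(b\delta_{-a}+a\delta_b)/(a+b)$. Take the disjoint union of these blocks over $a,b>0$, weighted by $(a+b)\mu(-da)\mu(db)/M_+$. This weight is carried by $\{a\le r\le b\}$. The union realizes

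$$
\mu|_{(-\infty,0)}+(M_-/M_+)\,\mu|_{(0,\infty)},
$$

and the rest of $\mu$ is a measure on $[0,\infty)$. □

**Theorem 2.1.** *Let $\bar S(t)=Ee^{-\Theta t}$ with $\Theta$ positive and bounded, and put $\lambda_1=E\Theta^2/E\Theta$. Every $\lambda\ge(\lambda_1+\theta^*)/2$ is admissible and gives a reversible $J$, with a finite chain if $\Theta$ has finite support. In particular, if $\lambda$ is admissible, then $J$ is reversible at intensity $3\lambda/2$. Also,*

$$
\frac{\theta^*}{2}\le\lambda_0\le\lambda_R\le\frac{\lambda_0+\theta^*}{2}\le\frac32\lambda_0. \tag{2.4}
$$

*Proof.* Let $\lambda\ge(\lambda_1+\theta^*)/2$. Since $0<\lambda_1\le\theta^*$, the barycenter $r=m_1/m_0=1-\lambda_1/\lambda$ of $\mu_\lambda$ lies in $[0,1)$. The smallest point of the support of $\mu_\lambda$ is $1-\theta^*/\lambda\ge-r$.

The part of $\mu_\lambda$ on $(0,r)$ is realizable. Removing it cannot lower the barycenter, so Lemma 2.2 applies to the remainder. Lemma 2.1 gives the first assertion.

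If $\lambda$ is admissible, then $m_1\ge0$ gives $\lambda\ge\lambda_1$, and $Q[2,\infty)=0$ gives $\lambda\ge\theta^*/2$. The other assertions follow. □

This construction uses only blocks of one or two states. Could larger chains do better? The difficulty is that a chain can have many eigenvalues that are invisible in the law of $J$. For three atoms we can account for all chains at once.

**Theorem 2.2.** *Suppose that (1.1) is a p.g.f. and $Q$ has at most three atoms. If the atoms of $\mu$ are $-a,b,c$ with $0<b<a<c$, then $J$ is reversible iff*

$$
P(J=4)\ge b^2\,P(J=2). \tag{2.5}
$$

*For every other arrangement of the atoms, $J$ is reversible. Whenever $J$ is reversible, six states suffice.*

*Proof.* We first dispose of the other arrangements. We may assume that the smallest atom $-a$ is negative. Non-negativity of the high odd moments forces an atom $c\ge a$. If there is no atom in $(0,a)$, apply Lemma 2.2 with $r=a$. If the atoms are $-a,b,a$ with $0<b<a$, the high odd moments give $\mu\{a\}\ge\mu\{-a\}$. Then split off the atom at $b$ and apply Lemma 2.2 again. At most six states are used.

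Now let $\mu=w_a\delta_{-a}+w_b\delta_b+w_c\delta_c$ with $0<b<a<c$. Condition (2.5) reads $m_3\ge b^2m_1$, that is,

$$
a(a^2-b^2)\,w_a\le c(c^2-b^2)\,w_c. \tag{2.6}
$$

*Necessity.* In a realization, write $f=x+z+e$ with $Ax=-ax$, $Az=bz$ and $Ae=ce$. Note that $e=\lim c^{-k}A^kf\ge0$. By orthogonality we may set

$$
\xi=\langle x_+,e\rangle=\langle x_-,e\rangle,\qquad 
\zeta=\langle x_+,z\rangle=\langle x_-,z\rangle .
$$

The inequalities $\langle x_-,f\rangle\ge0$ and $\langle x_+,Af\rangle\ge0$ say that $\|x_-\|^2\le\zeta+\xi$ and $a\|x_+\|^2\le b\zeta+c\xi$. Hence

$$
aw_a\le(a+b)\zeta+(a+c)\xi .
$$

By (2.3), $(A^2-a^2)x_+\ge0$. Pairing this with $f$ gives $(a^2-b^2)\zeta\le(c^2-a^2)\xi$, and so

$$
aw_a\le\frac{(a+c)(c-b)}{a-b}\,\xi. \tag{2.7}
$$

Finally,

$$
(a+b)(a+c)\,x=(A-b)(A-c)f\ge-(b+c)Af .
$$

Thus $(a+b)(a+c)x_-\le(b+c)Af$. Pairing with $e$ gives $(a+b)(a+c)\xi\le c(b+c)w_c$. Together with (2.7), this is (2.6).

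*Sufficiency.* We use a matrix of the type studied by Holtz [6]. Put $d=b+c-a$ and

$$
A_0=\begin{pmatrix}0&\sqrt{j_1}&0\\ \sqrt{j_1}&0&\sqrt{j_2}\\0&\sqrt{j_2}&d\end{pmatrix},\qquad 
j_1=\frac{abc}{d},\quad j_2=\frac{(a-b)(c-a)(b+c)}{d}.
$$

Its characteristic polynomial is

$$
v^3-dv^2-(j_1+j_2)v+j_1d=(v+a)(v-b)(v-c).
$$

The vector $(1,0,0)$ is cyclic, so its spectral measure $\tau$ charges all three atoms. The first and third moments of $\tau$ vanish.

Subtract from $\mu$ the largest multiple of $\tau$ that leaves a non-negative measure. The remainder has at most two atoms and the same $m_1,m_3$ as $\mu$. If it has no negative atom, two states realize it. Otherwise $m_3\ge b^2m_1$ forces its other atom to be $c$, and Lemma 2.2 realizes it with three states. □

For a chain with exactly three states, (2.5) is immediate, because $A^2-b^2$ then has non-negative entries. This is the simplest case of a theorem of Micchelli and Willoughby [11]. The content of the necessity proof is that additional states cannot help.

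**Counterexample.** For $w\ge13$, let

$$
P(J=k+1)\ \propto\ 4^{-k}\{w+3^k+5(-2)^k\},\qquad k\ge0 .
$$

The expression in braces equals $w-7$ for $k=1$ and $w-13$ for $k=3$, and is positive for all other $k$. So this law belongs to the family (1.1), with $Q$ carried by $\{1/4,3/4,3/2\}$. Here $b=1/4$, and (2.5) fails for every $w$. None of these laws is reversible, although they converge to a geometric law as $w\to\infty$.

The weight $w_b$ can restore the non-negativity of the probabilities, but it does not occur in (2.6). This lets us prescribe $\lambda_0$ and $\lambda_R$ separately, and so fill the interior of the region (2.4).

**Theorem 2.3.** *Let $0<\theta^*/2<\ell_0\le\ell_R<(\ell_0+\theta^*)/2$. There is a mixture $S$ of three exponential laws, with largest rate $\theta^*$, for which $\lambda_0=\ell_0$ and $\lambda_R=\ell_R$. The intensity $\ell_0$ is admissible, and at that intensity $J$ is the absorption time of a finite Markov chain. In particular, the factor $3/2$ in Theorem 2.1 cannot be lowered.*

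*Proof.* Choose $0<\theta_1<2\ell_0-\theta^*$ and $2\ell_R-\theta^*<\theta_2<\ell_0$. Let the law $G$ of $\Theta$ satisfy

$$
\theta\,G(d\theta)\ \propto\ w_1\delta_{\theta_1}+w_2\delta_{\theta_2}+\delta_{\theta^*}.
$$

For $\ell_0\le\lambda\le\ell_R$, the numbers $a=\theta^*/\lambda-1$, $b=1-\theta_2/\lambda$ and $c=1-\theta_1/\lambda$ satisfy $0<b<a<c<1$. Condition (2.6) becomes

$$
(\theta^*-\lambda)(\theta^*-\theta_2)(\theta^*+\theta_2-2\lambda)
\le w_1(\lambda-\theta_1)(\theta_2-\theta_1)(2\lambda-\theta_1-\theta_2).
$$

On this interval the left side strictly decreases and the right side increases. Choose $w_1$ to give equality at $\ell_R$. Then (2.6) fails on $[\ell_0,\ell_R)$.

Now evaluate $a,b,c$ at $\lambda=\ell_0$. We have $w_1c(c^2-b^2)\le a(a^2-b^2)$, and hence $w_1c<a$. Since $c>a$, the maximum

$$
w_2=\max_{k\text{ odd}}\frac{a^k-w_1c^k}{b^k}
$$

is attained and positive. With this choice all $m_k(\ell_0)$ are non-negative, and at least one vanishes. By (2.2), $\lambda_0=\ell_0$. By Theorem 2.2, $\lambda_R=\ell_R$.

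At intensity $\ell_0$, choose an even $n$ with $w_1c^{n+1}\ge a^{n+1}$. After splitting off the atom at $b$, Lemma 2.2 shows that $v^n\mu(dv)$ is finitely realizable. So $J-n$, given $J>n$, is the absorption time of a finite chain. Preceding that chain by $n$ states that count the first shocks produces $J$.

For the last assertion, take $\ell_0$ near $\theta^*/2$ and $\ell_R$ near $(\ell_0+\theta^*)/2$. □

The same examples show that the two classical constructions need the factor 2. A geometric mixture requires $\lambda\ge\theta^*$, by Theorem 2.5 of [12].

Next consider a birth and death chain that can fail only from its first state. The holding probability of its second state is the barycenter of $(v-m_1/m_0)^2\mu(dv)$. Fix $\theta^*,\ell_0,\theta_1$ and let $\ell_R\uparrow(\ell_0+\theta^*)/2$. Then $w_1\to0$ and $w_2\to\infty$, so this barycenter tends to $1-\theta^*/\lambda$. In the limit such a chain also requires $\lambda\ge\theta^*$, and $\theta^*/\ell_0$ can be arbitrarily close to 2.

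Does a criterion like (2.5) exist for every fixed number of atoms? Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We identify a measure with five atoms with the point of $\mathbb R^{10}$ listing its ordered atoms and their masses.

**Theorem 2.4.** *Let $\mathcal R$ be the set of five-atom mixing distributions $Q$ that give a reversible $J$, and $\mathcal R_{\rm fin}$ the subset given by finite chains. No semialgebraic set $\mathcal S$ satisfies $\mathcal R_{\rm fin}\subseteq\mathcal S\subseteq\mathcal R$. Moreover, for every $n$, some member of $\mathcal R_{\rm fin}$ requires more than $n$ states.*

The proof finds a logarithm in the largest possible mass of a negative atom. Consider measures of the form

$$
\delta_1+\omega\,\delta_{-a}+\sum_{i=1}^3w_i\delta_{b_i},\qquad a=1-\eta,\quad b_i=1-\eta\beta_i, \tag{2.8}
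$$

and put $\beta_0=0$, $b_0=1$. Let $\mathcal M$ be a family of five-atom measures. For $0<\varepsilon<1/2$ and real $N>1$, let $\Omega(\varepsilon,N)$ be the supremum of the finite limits of $\omega$ along sequences (2.8) in $\mathcal M$ for which

$$
\eta\downarrow0,\qquad(\beta_1,\beta_2,\beta_3)\to(1+\varepsilon,\ 3/2,\ N+1). \tag{2.9}
$$

The masses $w_i>0$ are unrestricted. Put

$$
\Psi(N)=\limsup_{\varepsilon\downarrow0}\ \varepsilon\,\Omega(\varepsilon,N).
$$

**Lemma 2.3.** *If every member of $\mathcal M$ is realizable, then $\Psi(N)\le\frac98e^{5t/2}$, where $t=\log(2N)/(N-\frac12)$.*

*Proof.* Fix $N$ and a small $\varepsilon$, and take realizations along a sequence (2.9). Let $x$ and $e$ be the components of $f$ at $-a$ and $1$. Then $\|x\|^2=\omega$, $\|e\|=1$ and $e=\lim A^kf\ge0$.

*Step 1: dominating $x$.* Put $p=(a+A)f/(2a)$ and $d=(a-A)f/(2a)$. Since $p+d=f$ and $p-d=Af/a$, we have $|d|\le p$. Also $p=\sum_{i=0}^3p_i$ with $Ap_i=b_ip_i$, and

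$$
d-x=\sum_{i=0}^3\frac{a-b_i}{a+b_i}\,p_i .
$$

These four coefficients are $O(\eta)$. With $L=\lceil1/\eta\rceil$, the four numbers $b_i^L$ have distinct limits. Lagrange interpolation therefore gives $d-x=\sum_{j=0}^3\gamma_jA^{jL}p$ with $\gamma_j=O(\eta)$. Consequently

$$
|x|\le p+\sum_{j=0}^3|\gamma_j|A^{jL}p .
$$

The component of the right side at eigenvalue $1$ is $(1+O(\eta))e$. Divide both sides by this scalar factor. Using (2.3), we obtain functions $s$ and $g$ with

$$
0\le s\le g=\sum_{i=0}^3g_i,\qquad g_0=e,\qquad Ag_i=b_ig_i,\qquad As\ge as,
$$

and $\|s\|^2=(1+O(\eta))\omega$. In particular $A^kg\ge a^ks$ for all $k$. Write $\zeta_i=\langle s,g_i\rangle$, and note that $\zeta_0\le\langle g,e\rangle=1$.

*Step 2: two random times.* For $\rho\in\{1,\beta_1\}$, the ratio $(\beta_3-\rho)b_3^k/\{(\beta_2-\rho)b_2^k\}$ decreases in $k$ from a value above $1$ to $0$. So there is a random integer $k_\rho\ge0$, taking at most two consecutive values, with

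$$
(\beta_2-\rho)Eb_2^{k_\rho}=(\beta_3-\rho)Eb_3^{k_\rho}=:D_\rho .
$$

Pass to the limit (2.9), and then let $\varepsilon\downarrow0$. For both choices of $\rho$,

$$
\eta k_\rho\to t,\qquad Ea^{k_\rho}\to e^{-t},\qquad D_\rho\to D:=\tfrac12e^{-3t/2}. \tag{2.10}
$$

*Step 3: reduction to $\zeta_1$.* For every $k$,

$$
0\le\eta^{-1}\langle(A-a)s,A^kg\rangle=\zeta_0-\sum_{i=1}^3(\beta_i-1)b_i^k\zeta_i .
$$

Averaging over $k=k_1$ gives $D_1(\zeta_2+\zeta_3)\le1-(\beta_1-1)\zeta_1Eb_1^{k_1}$. For small $\varepsilon$ and far enough along the sequence, $0<\beta_1-1<D_1$. Hence

$$
\|s\|^2\le\langle s,g\rangle=\sum_{i=0}^3\zeta_i\le1+D_1^{-1}+\max(\zeta_1,0). \tag{2.11}
$$

*Step 4: bounding $\zeta_1$.* Let $\psi=(g_1)_-$ and $\xi_i=\langle\psi,g_i\rangle$. By (2.3), $(A-b_1)\psi\ge0$. Since $b_1<a$, $(A-a)s\ge0$ and $\psi\ge-g_1$,

$$
\begin{aligned}
\langle(A-b_1)\psi,A^kg\rangle
&\ge a^k\langle\psi,(A-b_1)s\rangle\ge a^k\langle\psi,(A-a)s\rangle\\
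&\ge-a^k\langle g_1,(A-a)s\rangle=a^k(a-b_1)\zeta_1 .
\end{aligned}
$$

Expand the left side, divide by $\eta$, and average over $k=k_{\beta_1}$. This yields

$$
(\beta_1-1)\zeta_1\,Ea^{k_{\beta_1}}\le\beta_1\xi_0-D_{\beta_1}(\xi_2+\xi_3).
$$

Now $\xi_1=-\|\psi\|^2\le-\xi_0^2$ and $\sum_i\xi_i=\langle\psi,g\rangle\ge0$. So $\xi_2+\xi_3\ge\xi_0^2-\xi_0$. Maximizing the resulting quadratic in $\xi_0$ gives

$$
(\beta_1-1)\zeta_1\,Ea^{k_{\beta_1}}\le\frac{(\beta_1+D_{\beta_1})^2}{4D_{\beta_1}} .
$$

The quantities $D_\rho$ and $Ea^{k_\rho}$ depend only on $\eta$ and the $\beta_i$. By (2.10) and (2.11),

$$
\Psi(N)\le e^t\,\frac{(1+D)^2}{4D}\le\frac98e^{5t/2}.\qquad\square
$$

**Lemma 2.4.** *If $\mathcal M$ contains every finitely realizable five-atom measure, then $\Psi(N)\ge\frac98+\frac{3\log N}{16N}$ for all large $N$.*

*Proof.* Take $(\beta_1,\beta_2,\beta_3)=(1+\varepsilon,3/2,N+1)$ and

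$$
M=\frac34+\frac{\log N}{8N},\qquad\kappa=\frac{2M\varepsilon}{3}<\varepsilon,\qquad\gamma=\frac1{N+1}.
$$

*Step 1: a chain with one-way transitions.* For small $\eta$, define a stochastic matrix $P_0$ on the path

$$
W,\ B,\ 1,\ 2,\ \dots,\ \ell,\ r_3,\ r_2,\ r_1 .
$$

The move $W\to B$ has probability $\eta$, and $B\to W$ has probability $\eta\kappa$. Each of $1,\dots,\ell$ moves one place left with probability $1$. The state $r_i$ moves one place left with probability $\eta\beta_i$. All remaining probability is holding probability.

The eigenvalues of $P_0$ are $0$, $1-\eta(1+\kappa)$ and the simple eigenvalues $b_0,\dots,b_3$. The left eigenvector $\nu_i$ for $b_i$, normalized by $\nu_i(B)=1$, is given by

$$
\nu_i(W)=\frac{\kappa}{1-\beta_i},\qquad
\nu_i(j)=-\eta\beta_i\Big(1+\frac{\kappa}{1-\beta_i}\Big)b_i^{\,j-1}\quad(1\le j\le\ell),
$$

$$
\nu_i(r_3)=\frac{b_i^{\ell}\nu_i(1)}{\eta\beta_3},\qquad
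\nu_i(r_2)=\frac{\beta_3-\beta_i}{\beta_2}\nu_i(r_3),\qquad
\nu_i(r_1)=\frac{\beta_2-\beta_i}{\beta_1}\nu_i(r_2).
$$

*Step 2: a positive combination.* Put

$$
\nu=\nu_0-\tfrac32\nu_1+(\tfrac12+2\gamma)\nu_2-\gamma\nu_3. \tag{2.12}
$$

Then $\nu(B)=\gamma$ and $\nu(W)=M+O(\varepsilon)$. For $0\le j<\ell$,

$$
\frac{\nu(j+1)}{\eta b_1^j}
=\beta_1(\tfrac32-M)-(\tfrac34+3\gamma)(1-2\kappa)\Big(\frac{b_2}{b_1}\Big)^j+\Big(1-\frac\kappa N\Big)\Big(\frac{b_3}{b_1}\Big)^j .
$$

As $\varepsilon,\eta\to0$, this equals $F(\eta j)+o(1)$ uniformly in $j$ and $\ell$, where

$$
\begin{aligned}
F(u)&=\tfrac32-M-(\tfrac34+3\gamma)e^{-u/2}+e^{-Nu}\\
&\ge\tfrac34(1-e^{-u/2})+e^{-Nu}-\frac{\log N}{8N}-\frac3N .
\end{aligned}
$$

For $u\le(\log N)/(2N)$ we have $e^{-Nu}\ge N^{-1/2}$. For larger $u$ we have $\frac34(1-e^{-u/2})\ge(\frac3{16}-o(1))(\log N)/N$ as $N\to\infty$. Thus $\inf_{u\ge0}F(u)>0$ for large $N$.

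Fix such an $N$. For all small $\varepsilon$ and $\eta$, the vector $\nu$ is positive on $W,B,1,\dots,\ell$, whatever $\ell$ is. At each $r_j$, the term $-\frac32\nu_1$ is a positive constant times $b_1^\ell$, while the other terms are $O(b_2^\ell)$. For large $\ell$, therefore, $\nu>0$ everywhere.

*Step 3: making the chain reversible.* Perturb $P_0$ slightly to an irreducible birth and death matrix on the same path, keeping the row of $W$. The new chain is reversible. Its four simple eigenvalues near $b_0,\dots,b_3$, and their normalized left eigenvectors, are as close as we wish to those above. In particular its reversing measure $\pi$ is close to $\nu_0$, and the combination $\nu'$ corresponding to (2.12) is positive. By reversibility, $g=\nu'/\pi$ equals $1$ plus non-zero right eigenfunctions for the three eigenvalues near $b_1,b_2,b_3$.

Split $W$ into two states $W^+$ and $W^-$, each of mass $\pi(W)/2$ and entered from $B$ with equal probabilities. Replace holding at $W$ by a jump to the other copy. The chain stays reversible, and the old eigenfunctions remain eigenfunctions.

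Let $x=\pm g(W)$ at $W^\pm$ and $x=0$ elsewhere. Then $x$ is an eigenfunction with eigenvalue $-a$, and $f=g+x\ge0$. After division by the total mass of $\pi$, the spectral measure of $f$ has the form (2.8). As the perturbation tends to zero, its mass at $-a$ tends to

$$
\frac{\nu(W)^2}{\kappa(1+\kappa)} .
$$

This number does not depend on $\eta$, so it is a lower bound for $\Omega(\varepsilon,N)$. Multiplying by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\Psi(N)\ge3M/2$. □

*Proof of Theorem 2.4.* We use two standard facts [3]. First, a set defined from semialgebraic sets by a first-order formula over the reals is semialgebraic (Tarski–Seidenberg). Second, a semialgebraic function of $N$ that is not eventually zero is asymptotic to $CN^r$ as $N\to\infty$, for some $C\ne0$ and rational $r$.

Suppose that $\mathcal S$ exists. Let $\mathcal M$ consist of all positive multiples of positive dilations of the measures $\mu$ associated with $\mathcal S$. Then $\mathcal M$ is semialgebraic. By Lemma 2.1, it satisfies the hypotheses of both Lemma 2.3 and Lemma 2.4. Hence, for large $N$,

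$$
\frac{3}{16}\,\frac{\log N}{N}\le\Psi(N)-\frac98\le3\,\frac{\log N}{N}.
$$

But $\Psi$ is obtained from $\mathcal M$ by projections, closures, suprema and an upper limit, so it is semialgebraic. This contradicts the second fact.

Finally, a five-atom measure is determined among all positive measures by its moments of orders $0,\dots,10$. So the first fact shows that the members of $\mathcal R_{\rm fin}$ given by at most $n$ states form a semialgebraic set. That set cannot be all of $\mathcal R_{\rm fin}$. □

We close with a consequence that makes no reference to shocks. The return probabilities of a reversible chain form a *Hamburger sequence*, that is, the moment sequence of a positive measure on $\mathbb R$ [10]. How much holding probability makes this necessary condition sufficient?

**Theorem 2.5.** *Let $P$ be a finite irreducible stochastic matrix, and $o$ a state such that $u_n=P^n(o,o)$ is a Hamburger sequence. Then the return probabilities of $o$ under $\frac13I+\frac23P$ are those of a state in a finite reversible chain. For each $0\le h<1/3$, there are such $P$ and $o$ for which the conclusion fails for $hI+(1-h)P$.*

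*Proof.* We may assume $u_1<1$. We use the correspondence between moment properties of a renewal sequence and of its first-return law (compare Horn [7]).

The generating function of $(u_n)$ is rational, so its representing measure has finite support. Thus $u_n=(T^n)_{11}$ for a real symmetric matrix

$$
T=\begin{pmatrix}u_1&g^{\mathsf T}\\ g&T'\end{pmatrix}.
$$

Let $R$ be the first return time to $o$. The renewal equation gives $\Pr(R=k+2)=g^{\mathsf T}(T')^kg$. Let $J$ be distributed as $R-1$ given $R>1$. Its probabilities are then the moments of a finitely supported measure, which is carried by $(-1,1)$ because the even moments tend to zero. So $J$ belongs to the family (1.1), with $Q$ finitely supported.

Conversely, take a $J$ of this kind that is the absorption time of a finite chain. Adjoin a state $o$ that is entered on absorption and restarts the chain, and discard inaccessible states. The same formula, read backwards, shows that the return probabilities of $o$ form a Hamburger sequence. In particular, the examples of Theorem 2.3 arise in this way.

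Replacing $P$ by $hI+(1-h)P$ replaces $T$ by $hI+(1-h)T$. By (2.2), the effect on $J$ is to multiply the intensity by $1/(1-h)$.

Lastly, $(u_n)$ comes from a finite reversible chain iff $J$ comes from a finite reversible damage chain. In one direction, delete $o$ and normalize $\pi(o)=1/(1-u_1)$. In the other, adjoin $o$ with

$$
P(o,o)=u_1,\qquad P(o,x)=(1-u_1)q(x)\pi(x),\qquad P(x,o)=q(x).
$$

Since $1/(1-h)=3/2$ at $h=1/3$, Theorems 2.1 and 2.3 complete the proof. □
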